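# Worst-case plasticity thresholds for cluster formations in adaptive Kuramoto networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the conditions of Feketa, Schaum and Meurer, multi-cluster formations in adaptive Kuramoto networks are asymptotically stable when the inter-cluster plasticity lies below an unspecified threshold. This paper gives an explicit threshold in terms of the random walk inside the clusters, together with a region of attraction whose phase radius does not depend on the network. For the Hebbian rule and clusters with a common topology, the best threshold valid for all frequencies and all inter-cluster links of given in-degree is then studied. It is found exactly for directed trees and distance-regular graphs, and asymptotically for undirected graphs with cutoff. Under an upper bound on the intra-cluster plasticity, it is found up to an absolute constant for every admissible digraph. The eigenvalues in the known stability condition do not determine this threshold: they can all tend to $-\infty$ while the threshold tends to zero.

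## 1. Introduction

Phase oscillators with state-dependent coupling strengths are a standard model of synaptic plasticity (Berner et al., 2023). In a multi-cluster formation, the nodes split into groups that each share one phase. Feketa et al. (2019) showed that such formations correspond to invariant tori. Feketa et al. (2020) proved that the torus is locally asymptotically stable if certain matrices attached to the clusters are Hurwitz and the inter-cluster plasticity $\mu$ is below some $\mu_0$. They suggested that $\mu_0$ grows as the eigenvalues of these matrices move to the left, and left quantitative estimates of $\mu_0$ and of the region of attraction open.

For static coupling, Menara et al. (2020) give explicit sufficient conditions whose constants grow with the cluster size. Further conditions come from an approximate small-gain analysis (Menara et al., 2019) and from averaging (Kato and Ishii, 2022). Qin et al. (2019) use the largest phase difference as a size-independent measure of partial cohesiveness. Complete synchronization of adaptive networks is treated by Berner et al. (2021). Directed trees are optimal in the spectral sense (Nishikawa and Motter, 2006), but non-normality is known to make such predictions fragile (Muolo et al., 2021), and Fish and Bollt (2022) give numerical evidence for a pseudospectral measure. These works do not provide matching upper and lower bounds on $\mu_0$.

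The present paper addresses both open questions. For every $C^1$ learning rule $\Gamma$ with $\Gamma(0)>0$, Theorem 2 gives an explicit $\mu_0$ and a region of attraction. The remaining results show how far this can be improved. They concern the Hebbian rule and clusters that are copies of one graph, and they take the worst case over the frequencies and over all inter-cluster links of in-degree at most $c$. With $\tilde\mu$ the intra-cluster plasticity, the optimal threshold is

- exactly $\tilde\mu/(c\tau)$ for directed rooted trees and distance-regular graphs, where $\tau$ is an explicit variant of the mixing time;
- $(\ln 2+o(1))\,\tilde\mu/(c\,t_n)$ for undirected graphs with cutoff at time $t_n$;
- of order $\tilde\mu/(cT)$ for every digraph satisfying the Hurwitz condition, where $T$ is a maximum-norm resolvent bound, provided that $\tilde\mu$ times the largest in-degree in a cluster is at most the squared decay rate of the couplings.

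Section 2 states the problem. Section 3 proves the sufficient condition, and Section 4 determines the optimal thresholds. Examples and concluding remarks follow in Sections 5 and 6.

**Notation.** $\mathcal T_m$ is the $m$-torus, $\mathbf 1$ the all-ones vector, $\mathbf 1_S$ the indicator of $S$, and $|\cdot|_\infty$ the maximum norm. Products and absolute values of vectors are entrywise. The quantity $[x]=\max_{i,j}|x_i-x_j|$ is a norm on vectors modulo constants, and $\|\cdot\|$ is the induced operator norm. The letter $C$ denotes positive constants that may change from line to line. They are absolute unless stated otherwise.

## 2. Preliminaries and Problem Statement

Let $a_{ij}=1$ if node $i$ receives a link from node $j\ne i$, and $a_{ij}=0$ otherwise. The nodes are partitioned into clusters $\mathcal P_1,\dots,\mathcal P_m$ of at least two nodes each. The dynamics is

$$
\dot\theta_i=w_i+\sum_j a_{ij}k_{ij}\sin(\theta_j-\theta_i),\qquad
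\dot k_{ij}=-\gamma k_{ij}+\mu_{ij}\Gamma(\theta_j-\theta_i),\tag{1}
$$

with one variable $k_{ij}$ per link. Here $\gamma>0$, $\Gamma\in C^1(\mathcal T_1)$, and $\mu_{ij}$ equals $\tilde\mu>0$ inside clusters and $\mu>0$ between them. Put

$$\delta=\max\{\max|\Gamma|,\max|\Gamma'|\},\qquad \delta_*=\max\sqrt{\Gamma^2+\Gamma'^2}.$$

Both equal $1$ for the Hebbian rule $\Gamma=\cos$.

Let $\mathcal G_s$ be the digraph induced on $\mathcal P_s$ and $L_s$ its Laplacian, so that $(L_sx)_i=\sum_{j\in\mathcal P_s}a_{ij}(x_i-x_j)$. Let $A_{sr}=(a_{ij})_{i\in\mathcal P_s,j\in\mathcal P_r}$, and let $c_{out}$ be the number of inter-cluster links. The conditions of Feketa et al. (2020) are as follows.

- **(A1)** The natural frequencies are equal within each cluster.
- **(A2)** For $s\ne r$, all rows of $A_{sr}$ have the same sum $c_{sr}$, where zero is permitted here. Put $c_{max}=\max_s\sum_{r\neq s}c_{sr}$.
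- **(A3)** With $w_{min}$ and $w_{max}$ the extreme values of $|w_i|$, it holds that $w_{min}>\mu\delta c_{max}/\gamma$ and
$$\frac{4\mu\delta}{\gamma^2}\sqrt{c_{out}}\sum_{s\ne r}c_{sr}\;\frac{w_{max}+\mu\delta c_{max}/\gamma}{w_{min}-\mu\delta c_{max}/\gamma}<1.$$
- **(A4)** $\Gamma(0)>0$, and zero is a simple eigenvalue of every $L_s$.

The original (A4) is stated for a matrix $\tilde A_s-D_s^-$, which represents $-L_s$ modulo constants in the coordinates $x_i-x_{i_s}$, with $i_s\in\mathcal P_s$ fixed. The two forms are equivalent by Gershgorin's theorem. In that paper, (A1)–(A3) give the invariant torus, and (A4) gives its stability for small $\mu$.

Conditions (A1) and (A2) are assumed throughout. Let $\mathcal S$ be the invariant submanifold on which the phases are constant on clusters, the intra-cluster couplings equal $\tilde\mu\Gamma(0)/\gamma$, and each inter-cluster coupling depends only on the ordered pair of clusters. The *multi-cluster formation* $\mathcal M$ is the union of all solutions that are bounded on $\mathbb R$ and whose phases are always constant on clusters. Every solution bounded on $\mathbb R$ satisfies

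$$k_{ij}(t)=\mu_{ij}\int_0^\infty \mathrm e^{-\gamma u}\,\Gamma\big(\theta_j(t-u)-\theta_i(t-u)\big)\,du.\tag{2}$$

Hence $\mathcal M\subset\mathcal S$, and $\mathcal M$ is the compact global attractor of the dissipative flow on $\mathcal S$. A standard Lyapunov–Perron argument identifies it with the torus.

**Lemma 1.** *If $12\mu\delta c_{max}<\gamma^2$, then $\mathcal M$ is the graph of a continuous function of the cluster phases $\varphi\in\mathcal T_m$.*

*Proof.* Insert (2) into the equations for $\varphi$ and integrate backwards from a given $\varphi(0)$. This is a fixed-point problem on $(-\infty,0]$. In the norm $\sup_{t\le0}\mathrm e^{\gamma t/2}|\varphi(t)|_\infty$, its Lipschitz constant is at most
$$\frac2\gamma\cdot2\mu\delta c_{max}\Big(\frac2\gamma+\frac1\gamma\Big)<1.$$
So exactly one point of $\mathcal M$ lies over each $\varphi(0)$. Continuity follows from compactness of the graph. ∎

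Condition (A3) implies the hypothesis of Lemma 1 whenever $\sqrt{c_{out}}\sum c_{sr}\ge3c_{max}$. This inequality holds if $c_{out}\ge9$, and in every network constructed below. The results are stated for $\mathcal M$ and do not need (A3).

Now let $\mathcal H$ be a digraph on at least two nodes whose Laplacian $L$ has a simple zero eigenvalue. Let $d$ be its largest in-degree, and let $g>0$ be the least real part of a nonzero eigenvalue. The stochastic matrices $P_t=\mathrm e^{-tL}$ define a random walk. Put

$$\Delta_{ij}(t)=\max_S\big(P_t(i,S)-P_t(j,S)\big),\qquad \Delta=\max_{i,j}\Delta_{ij},\qquad t_{mix}=\min\{t:\Delta(t)\le1/\mathrm e\}.$$

Each $\Delta_{ij}$ is nonincreasing, $\Delta$ is submultiplicative, and

$$|(P_tx)_i-(P_tx)_j|\le\Delta_{ij}(t)\,[x].\tag{3}$$

For $0\le b<g$ define

$$J(b)=\max_{i,j}\ b\int_0^\infty \mathrm e^{bt}\Delta_{ij}(t)\,dt .$$

This function is finite, continuous and strictly increasing. Applying (3) to an eigenvector gives $\Delta_{ij}(t)\ge \mathrm e^{-gt}$ for some fixed pair, so $J(b)\ge b/(g-b)$. There is therefore a unique $\tau=\tau(\mathcal H)\ge 2/g$ with

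$$J(1/\tau)=1.$$

Monotonicity gives $\Delta(t)(\mathrm e^{t/\tau}-1)\le1$, and submultiplicativity gives $\Delta(t)\le \mathrm e^{1-t/t_{mix}}$. It follows that

$$\Delta(t)\le2\mathrm e^{-t/\tau},\qquad t_{mix}/2\le\tau\le4t_{mix}.\tag{4}$$

Two further time scales are needed:

$$T=\sup_{\omega\in\mathbb R}\|(\mathrm i\omega+L)^{-1}\|,\qquad T_0=\max_{i,j,S}\int_0^\infty\big(P_t(i,S)-P_t(j,S)\big)\,dt.$$

Modulo constants, the real vectors with $[x]\le1$ are the convex combinations of indicators. Thus $T_0$ is the norm of $L^{-1}$ on real vectors, and $T_0\le T\le\tau$. Within a factor of two, $1/T$ is the complex stability radius (Hinrichsen and Pritchard, 1986) of $\tilde A_s-D_s^-$ in the maximum norm.

For every finite irreducible reversible continuous-time chain, $t_{mix}\le CT_0$ (Aldous, 1982; Aldous and Fill, 2002, Ch. 4). So for undirected graphs all four time scales agree up to absolute constants.

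**Problem.** Fix $\Gamma=\cos$, $\tilde\mu$, $\gamma$, a digraph $\mathcal H$ as above, and an integer $c\ge1$. Consider all networks that satisfy (A1), (A2) and $c_{max}\le c$, and whose clusters are copies of $\mathcal H$. Let $\mu_*=\mu_*(\mathcal H,c)$ be the supremum of those $\mu_0$ for which $\mathcal M$ is asymptotically stable in all these networks whenever $\mu<\mu_0$. The task is to determine $\mu_*$.

In the proofs, time is multiplied by $\kappa=\tilde\mu\Gamma(0)/\gamma$, couplings and frequencies are divided by $\kappa$, and $\Gamma$ is divided by $\Gamma(0)$. The phase equation keeps its form, and

$$\dot k_{ij}=\alpha\big(\varepsilon_{ij}\Gamma(\theta_j-\theta_i)-k_{ij}\big),\qquad\alpha=\gamma/\kappa,\qquad\Gamma(0)=1.\tag{5}$$

Here $\varepsilon_{ij}=1$ inside clusters and $\varepsilon_{ij}=\varepsilon:=\mu/\tilde\mu$ between them. Write $E\{v\}(t)=\int_0^\infty\alpha \mathrm e^{-\alpha u}v(t-u)\,du$.

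## 3. Stability and region of attraction

**Theorem 2.** *For every $\Gamma\in C^1(\mathcal T_1)$ with $\Gamma(0)>0$ and every $q\in(0,1)$ there is $h=h(\Gamma,q)>0$ with the following property. Let (A1), (A2) and (A4) hold, let $\tau=\max_s\tau(\mathcal G_s)$, and suppose that*

$$\mu\,\delta_*\,c_{max}\,\tau\le q\,\tilde\mu\,\Gamma(0).$$

*Then $\mathcal M$ is asymptotically stable. It attracts the set $U$ of all states for which some $(\theta^*,k^*)\in\mathcal M$ satisfies, for all $s$ and all $i\in\mathcal P_s$,*

$$|\theta_i-\theta_i^*|\le h,\qquad \sum_{j\notin\mathcal P_s}a_{ij}|k_{ij}-k^*_{ij}|\le h\gamma,\qquad \sum_{j\in\mathcal P_s}a_{ij}|k_{ij}-k^*_{ij}|^2\le h^2\tilde\mu\Gamma(0).\tag{6}$$

The linear part of the proof is a small-gain argument, related to perturbation bounds for Markov chains (Mitrophanov, 2003). A pointwise estimate of the quadratic terms would make $h$ depend on the graph. They are therefore measured in a Carleson-type norm, in the spirit of Koch and Tataru (2001).

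*Proof.* In this proof $C$ may depend on $\Gamma$ and $q$. Use the units (5) and put $b=q/\tau$. Then $\varepsilon\delta_*c_{max}\le b$, $\delta_*\ge1$, and $J(b)\le q$ for every cluster. The three bounds in (6) become $h$, $h\alpha$ and $h^2\alpha$. Let $h\le1$.

*Step 1: error equations.* Take a solution starting in $U$, and put $k^0_{ij}=k_{ij}(0)-k^*_{ij}$. Extend its phases to $t<0$ by those of the solution through $(\theta^*,k^*)$. By (2),

$$k_{ij}=\mathrm e^{-\alpha t}k^0_{ij}+\varepsilon_{ij}E\{\Gamma(\theta_j-\theta_i)\},\qquad t\ge0.$$

Lift the phases to $\mathbb R$ so that $\theta^*$ is constant on clusters and $|\theta(0)-\theta^*|_\infty\le h$. Let $\theta^s$ be the phase vector of $\mathcal P_s$, and put

$$\varphi_s=\theta_{i_s},\qquad\psi_{sr}=\varphi_r-\varphi_s,\qquad e^s=\theta^s-\varphi_s\mathbf 1,\qquad Q^s_i=\sum_{j\in\mathcal P_s}a_{ij}(e_j-e_i)^2 .$$

Both $e^s$ and $Q^s$ vanish for $t<0$. Fix $t_1\ge0$. With $P_u=\mathrm e^{-uL_s}$ on cluster $s$, define

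$$\|v\|_*=\sup_{t\le t_1}\Big|\int_0^\tau P_u|v(t-u)|\,du\Big|_\infty,\qquad X=\max_s\sup_{t\le t_1}[e^s(t)],\qquad Y=\max_s\|Q^s\|_* .$$

Delays do not increase $\|\cdot\|_*$, so neither does $E$.

For $i\in\mathcal P_s$ and $j\in\mathcal P_r$ with $r\ne s$, write $\psi=\psi_{sr}$ and $\xi=e_j-e_i$. Taylor's formula gives

$$E\{\Gamma(\psi+\xi)\}\sin(\psi+\xi)=E\{\Gamma(\psi)\}\sin\psi+K_{sr}\xi+\text{remainder},$$
$$K_{sr}\xi=E\{\Gamma(\psi)\}\,\xi\cos\psi+E\{\Gamma'(\psi)\xi\}\sin\psi .$$

The remainder has modulus at most $\varrho(X)X$, where $\varrho$ is nondecreasing, depends only on $\Gamma$, and $\varrho(0+)=0$. By the Cauchy–Schwarz inequality, the scalar linear operator $K_{sr}$ satisfies $|K_{sr}\xi(t)|\le\delta_*\sup_{u\le t}|\xi(u)|$.

Choose $\eta\in(0,1]$ so that $\varrho=\varrho(\eta)$ satisfies $q(1+2\varrho)\le(1+q)/2$. Assume $X\le\eta$ until Step 4. By (A1) and (A2), for $0\le t\le t_1$,

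$$\dot\theta^s=-L_s\theta^s+\sigma_s(t)\mathbf 1-Ke^s+F+R.\tag{7}$$

Here $\sigma_s$ is a scalar function, and $K=\varepsilon\sum_rc_{sr}K_{sr}$ acts entrywise with gain at most $b$. The term $F$ consists of $\varepsilon\sum_rK_{sr}A_{sr}e^r$ and the remainders. Since $[A_{sr}x]\le c_{sr}[x]$,

$$\max\{[F],|F|_\infty\}\le f:=b(1+2\varrho)X.$$

The last term in (7) is

$$R_i=\sum_{j\in\mathcal P_s}a_{ij}\big(k_{ij}\sin(e_j-e_i)-(e_j-e_i)\big)+\mathrm e^{-\alpha t}\sum_{j\notin\mathcal P_s}a_{ij}k_{ij}^0\sin(\theta_j-\theta_i).$$

Set $F=R=0$ for $t<0$. Inside a cluster, $|k_{ij}-1|\le \mathrm e^{-\alpha t}|k^0_{ij}|+\delta_*E\{|e_j-e_i|\}$. The inequality $2|xy|\le x^2+y^2$ then gives, for $t\ge0$,

$$|R_i|\le C\big(Q^s_i+E\{Q^s_i\}\big)+h^2\alpha \mathrm e^{-2\alpha t}+h\alpha \mathrm e^{-\alpha t}.$$

Hence $\|R\|_*\le C(Y+h)$.

*Step 2: estimate of $Y$.* Fix $t\in[0,t_1]$ and put $t_0=\max\{0,t-\tau\}$. On $[t_0,t]$ let
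$$x(u)=\theta^s(u)-\Big(\varphi_s(t_0)+\int_{t_0}^u\sigma_s\Big)\mathbf 1 .$$
Then $\dot x=-L_sx+H$, where $H=-Ke^s+F+R$. Since $b\tau<1$, one has $\|H\|_*\le C(X+Y+h)$. Variation of constants gives $|x|_\infty\le X+\|H\|_*$ on $[t_0,t]$.

The entrywise square satisfies
$$\tfrac{d}{du}x^2=-L_sx^2-Q^s+2xH.$$
Apply variation of constants to this identity and use $x(t)^2\ge0$. This yields
$$\Big|\int_{t_0}^tP_{t-u}Q^s(u)\,du\Big|_\infty\le X^2+2\big(X+\|H\|_*\big)\|H\|_* .$$
Consequently

$$Y\le C(X+Y+h)^2.\tag{8}$$

*Step 3: estimate of $X$.* Modulo constants, (7) gives for $t\ge0$

$$e^s(t)=\int_0^\infty P_u(F-Ke^s)(t-u)\,du+z(t),\qquad z(t)=P_te^s(0)+\int_0^\infty P_uR(t-u)\,du .$$

Split the last integral into intervals of length $\tau$. By (3) and (4),
$$[z]\le\zeta:=2h+\sum_{l\ge0}4\mathrm e^{-l}\|R\|_*\le C(Y+h).$$

Fix $i,j\in\mathcal P_s$, and for $a\ge0$ put $p(a)=\sup_{t\le t_1}|(P_ae^s(t))_i-(P_ae^s(t))_j|$. The scalar operator $K$ commutes with constant matrices. Therefore

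$$p(a)\le M(a)+\zeta\Delta_{ij}(a),\qquad M(a)=\int_a^\infty\big(bp(u)+f\Delta_{ij}(u)\big)\,du .$$

It follows that $-(\mathrm e^{ba}M)'\le(b\zeta+f)\mathrm e^{ba}\Delta_{ij}$. Moreover $\mathrm e^{ba}M(a)\to0$ as $a\to\infty$, because $p\le X\Delta_{ij}$, (4) holds, and $b<1/\tau$. Integration gives $M(0)\le q(\zeta+f/b)$, so
$$p(0)\le q(1+2\varrho)X+2\zeta .$$
Maximizing over $i,j,s$ and absorbing the first term yields

$$X\le C(Y+h).\tag{9}$$

*Step 4: conclusion.* By (8) and (9), $W=X+Y$ satisfies $W\le C_1(W^2+h)$ whenever $W\le\eta$, where $C_1=C_1(\Gamma,q)\ge1$. Decrease $\eta$ to at most $1/(2C_1)$ and set $h=\eta/(4C_1)$. Then $W\le\eta$ implies $W\le\eta/2$. The quantity $W$ is continuous in $t_1$ and is at most $2h$ at $t_1=0$. Hence $W\le\eta/2$ for all $t_1$.

The forward orbit of $U$ is bounded. Every solution in its limit set $\omega(U)$ is bounded on $\mathbb R$, and is a locally uniform limit of time shifts of solutions starting in $U$. It therefore satisfies $W\le\eta/2$, with the suprema taken over $\mathbb R$. Steps 1–3 apply to it on all of $\mathbb R$ without the initial terms, that is, with $h=0$. This gives $W=0$, so $\omega(U)\subset\mathcal M$. A compact invariant set that contains the limit set of one of its bounded neighborhoods is asymptotically stable and attracts that neighborhood. ∎

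**Remark 1.** At a given margin $q$, the number $h$ does not depend on the size or topology of the network, on the frequencies, or on $\gamma,\mu,\tilde\mu$. By (4), the admissible $\mu$ is inversely proportional to the mixing time of the slowest cluster, up to absolute constants.

## 4. Sharpness of the plasticity bound

From now on $\Gamma=\cos$. Put $b=c\varepsilon$ and $b_*=c\mu_*/\tilde\mu$. Theorem 2 gives

$$b_*\ge1/\tau.\tag{10}$$

Linearize along a solution in $\mathcal M$. Let $x^s$ be the variation of $\theta^s$, and let $y^{sr}_i$ be the variation of $\sum_{j\in\mathcal P_r}a_{ij}k_{ij}$ for $i\in\mathcal P_s$. With $u^{sr}=A_{sr}x^r-c_{sr}x^s$,

$$
\begin{aligned}
\dot x^s&=-Lx^s+\sum_{r\ne s}\big(\varepsilon E\{\cos\psi_{sr}\}\cos\psi_{sr}\,u^{sr}+\sin\psi_{sr}\,y^{sr}\big),\\
\dot y^{sr}&=-\alpha y^{sr}-\alpha\varepsilon\sin\psi_{sr}\,u^{sr}.
\end{aligned}\tag{11}
$$

Unless stated otherwise, these vectors are taken modulo constants, which removes the directions tangent to $\mathcal S$.

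A phase-locked solution in $\mathcal M$ is an equilibrium in a rotating frame. Suppose that (11) has an eigenvalue with positive real part there. Then the unstable manifold of the equilibrium is not contained in $\mathcal S$. Some point outside $\mathcal M$ thus approaches $\mathcal M$ in backward time, and $\mathcal M$ is not Lyapunov stable.

For nodes $i,j$ and a set $S$ of nodes of $\mathcal H$, define

$$G(z)=\int_0^\infty \mathrm e^{-zt}\big(P_t(i,S)-P_t(j,S)\big)dt,\qquad\beta(\lambda)=\frac{b\alpha}{\alpha+\lambda},\qquad\Phi(\lambda)=\beta(\lambda)\,G\big(\lambda-\beta(\lambda)\big).$$

The function $G$ is holomorphic for $\operatorname{Re}z>-g$. So $\Phi$ is holomorphic near the closed right half-plane if $b<g$.

**Lemma 3.** *One has $b_*\le b$ if some $\lambda$ with $\operatorname{Re}\lambda>0$ satisfies one of the following:*

1. *$b<g$ and $\Phi(\lambda)=\pm1$ for some $i,j,S$;*
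2. *$\lambda+\nu=2\beta(\lambda)$ for some nonzero eigenvalue $\nu$ of $L$.*

*Proof.* Take two groups of $c$ copies of $\mathcal H$, with all frequencies equal. Put $A_{sr}=0$ within a group and $A_{sr}=B$ across the groups, where $B$ is a zero-one matrix with row sums one. A phase difference of $\pi/2$ between the groups, with zero inter-cluster couplings, is a phase-locked solution in $\mathcal M$.

Seek a solution of (11) with $x^s=\mathrm e^{\lambda t}x$ in the first group and $x^s=\mp \mathrm e^{\lambda t}x$ in the second. Eliminating $y^{sr}$ gives the same equation for both groups:

$$\big(\lambda-\beta(\lambda)+L\big)x=\pm\beta(\lambda)Bx .$$

In case 2, take $B=I$, the upper sign, and an eigenvector $x$.

In case 1, let the nodes in $S$ receive their link from node $i$, and all other nodes from node $j$. Modulo constants, $Bx=(x_i-x_j)\mathbf 1_S$. The vector $x=(\lambda-\beta(\lambda)+L)^{-1}\mathbf 1_S$ satisfies $\beta(\lambda)(x_i-x_j)=\Phi(\lambda)=\pm1$, so it is a nonzero solution. ∎

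**Theorem 4.** *Let $\Gamma=\cos$, and let $\gamma$, $\tilde\mu$ and $c$ be arbitrary.*

*(a) Let $\mathcal H$ be a connected distance-regular graph, or a rooted tree in which every link goes from a parent to its child. Then*
$$\mu_*=\frac{\tilde\mu}{c\,\tau(\mathcal H)}.$$
*For such a tree of depth $\ell$, this equals $\tilde\mu(1-2^{-1/\ell})/c$.*

*(b) Let $\mathcal H_n$ be connected undirected graphs with cutoff at times $t_n$. That is, with $\pi$ uniform, $\max_{i,S}(P_{at_n}(i,S)-\pi(S))$ tends to $1$ for $0<a<1$ and to $0$ for $a>1$. Then*
$$\mu_*(\mathcal H_n,c)=(\ln2+o(1))\,\frac{\tilde\mu}{c\,t_n}.$$

*Proof.* For $b<g$ put $J_0(b)=\max_{i,j,S}bG(-b)$, so that $J_0\le J$. The function $\Phi$ is real on $[0,\infty)$, tends to zero at infinity, and has $\Phi(0)=bG(-b)$. By Lemma 3,

$$J_0(b)>1\quad\Longrightarrow\quad b_*\le b.\tag{12}$$

(a) By (10) and (12), it suffices to show that $J_0=J$.

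In a distance-regular graph, the distance of the walk from a node $l$ is a birth-and-death chain whose rates do not depend on $l$. Such chains are stochastically monotone. Hence $P_t(i,l)$ is a nonincreasing function of $\operatorname{dist}(i,l)$ alone. The set of nodes closer to $i$ than to $j$ therefore attains $\Delta_{ij}(t)$ for all $t$ at once, and $J_0=J$.

In a tree, the walk moves to the parent at rate one. Let $\Theta$ be a sum of $\ell$ independent unit exponential variables. From any node, the walk is at the root at time $t$ with probability at least $\Pr(\Theta\le t)$. Thus $\Delta_{ij}(t)\le\Pr(\Theta>t)$. Equality is attained for all $t$ by a deepest node $i$, the root $j$, and the set $S$ of non-root nodes. Hence $J_0(b)=J(b)=(1-b)^{-\ell}-1$.

(b) Fix $\xi>0$ and put $b=\xi/t_n$. For every $a>1$, $\Delta(at_n)\to0$. In particular, $\Delta(2t_n)\le \mathrm e^{-4\xi}$ for large $n$. This implies $g\ge2b$ and, by submultiplicativity, $\mathrm e^{bt}\Delta(t)\le \mathrm e^{4\xi-bt}$. Dominated convergence gives

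$$b\int_{t_n}^\infty \mathrm e^{bt}\Delta(t)\,dt\to0,\tag{13}$$

so $J(b)\le \mathrm e^\xi-1+o(1)$.

For the reverse inequality, a maximal-function device from Basu et al. (2017) is used. Fix $a\in(0,1)$, and choose $i$ and $V$ with $P_{at_n}(i,V)\to1$ and $\pi(V)\to0$. Put
$$S=\{l:\ \sup_{u\ge0}P_u(l,V)\ge1/2\}.$$
For reversible chains, the maximal inequality of Stein (1961) states that $\|\sup_u|P_uv|\|_{L^2(\pi)}\le C\|v\|_{L^2(\pi)}$. Hence $\pi(S)\le C\pi(V)\to0$.

For $t\le at_n$, the Markov property gives $P_{at_n}(i,V)\le\frac12+\frac12P_t(i,S)$. So $P_t(i,S)\to1$ uniformly in such $t$. Averaging over $j$ with respect to $\pi$ and using (13) gives

$$J_0(b)\ge b\int_0^\infty \mathrm e^{bt}\big(P_t(i,S)-\pi(S)\big)\,dt\ge \mathrm e^{a\xi}-1-o(1).$$

Since $a<1$ is arbitrary, $J(b)$ and $J_0(b)$ both tend to $\mathrm e^\xi-1$. The claim follows from (10) for $\xi<\ln2$ and from (12) for $\xi>\ln2$. ∎

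In a general digraph, the set attaining $\Delta_{ij}(t)$ changes with time. The relevant quantity is then $T$.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $\Gamma=\cos$, let $\mathcal H$ be any digraph whose Laplacian has a simple zero eigenvalue, and let $\tilde\mu d\le\gamma^2$. Then, for every $c$,*

$$\frac1C\,\frac{\tilde\mu}{c\,T}\ \le\ \mu_*(\mathcal H,c)\ \le\ C\,\frac{\tilde\mu}{c\,T}.$$

*If $\mathcal H$ is undirected, the same holds with $t_{mix}$ in place of $T$.*

*Proof.* The last claim follows from the first and Section 2. The hypothesis means $d\le\alpha$. Since $I-L/d$ is stochastic, $\|L\|\le2d$, and all eigenvalues of $L$ satisfy $|\nu-d|\le d$. In particular, $1/T\le g\le2d\le2\alpha$.

*Step 1: $b_*\le g$.* Let $\nu=g+\mathrm i\nu'$ be an eigenvalue. The equation in case 2 of Lemma 3 reads $(\lambda+\nu)(\lambda+\alpha)=2b\alpha$. Separating real and imaginary parts shows that it has a root on the imaginary axis only if

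$$b=\frac g2\Big(1+\frac{\nu'^2}{(\alpha+g)^2}\Big).$$

This value is less than $g$, because $|\nu'|\le\alpha$. For large $b$ there is a root with positive real part. By continuity, there is also one at $b=g$, and Lemma 3 applies.

*Step 2: upper bound.* Put $b=b_*/4$, so that $b<g$ and $b\le\alpha/2$. Fix $i,j,S$. By Lemma 3, $\Phi$ omits the values $\pm1$ in the open right half-plane.

Let $|\omega|\le4d$. The map $\lambda\mapsto\mathrm i\omega+\beta(\lambda)$ is a contraction of the closed right half-plane. Its fixed point $\lambda_0$ satisfies $|\alpha+\lambda_0|\le6\alpha$. Hence

$$\operatorname{Re}\lambda_0=\operatorname{Re}\beta(\lambda_0)\ge b/36,\qquad|\Phi(\lambda_0)|\ge b\,|G(\mathrm i\omega)|/6 .$$

At $\lambda_1=\lambda_0+2b$ one has $|\Phi(\lambda_1)|\le1$, because $|\beta(\lambda_1)|\le b$ and $|G(z)|\le1/\operatorname{Re}z$ for $\operatorname{Re}z>0$.

Schottky's theorem concerns holomorphic functions on a disc that omit $\pm1$ and have modulus at most one at the center. It bounds them on each smaller concentric disc by a constant that depends only on the ratio of the radii. Applied to the disc with center $\lambda_1$ and radius $73b/36$, it gives $|\Phi(\lambda_0)|\le C$.

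Thus $|G(\mathrm i\omega)|\le C/b_*$ for all $i,j,S$. Splitting a vector into real and imaginary parts, and these into indicators, gives $\|(\mathrm i\omega+L)^{-1}\|\le C/b_*$. For $|\omega|>4d$, the Neumann series bounds this norm by $1/(2d)\le1/b_*$. Hence $b_*T\le C$.

*Step 3: decay in (11) for small $bT$.* Consider any network of the class and any solution in $\mathcal M$. The coefficients of (11) may oscillate rapidly, but $\dot\psi_{sr}$ stays within $2b$ of a constant. This is exploited through a localized Wiener algebra of the kind used by Sjöstrand (1994).

For compactly supported $C^1$ functions put $|v|_A=\frac1{2\pi}\int[\hat v(\omega)]\,d\omega$, with the modulus in place of $[\cdot]$ for scalar functions. This norm is invariant under shifts, dilations and multiplication by $\mathrm e^{\mathrm i\Omega t}$. For scalar $f$,

$$\sup_t[v(t)]\le|v|_A,\qquad|fv|_A\le|f|_A|v|_A,\qquad|f|_A\le C\big(\|f\|_{L^2}+\|\dot f\|_{L^2}\big).\tag{14}$$

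Fix a smooth $\chi$ supported in $(-1,1)$ whose integer shifts sum to one. Put $\chi_l(t)=\chi(bt-l)$ and $\bar\chi_l=\chi_{l-1}+\chi_l+\chi_{l+1}$, so that $\bar\chi_l=1$ on the support of $\chi_l$. Remove the constant frequency from $\psi_{sr}$, rescale time by $b$, and use (14). This gives

$$|\dot\chi_l|_A\le Cb,\qquad\big|\bar\chi_l\,\mathrm e^{\pm\mathrm i\psi_{sr}(\cdot-u)}\big|_A\le C\quad\text{for all }l,u.$$

So the products of $\bar\chi_l$ with $\sin\psi_{sr}$, $\cos\psi_{sr}$ and $E\{\cos\psi_{sr}\}$ all have norm at most $C$.

For a solution of (11), define

$$X_l=\max_s|\chi_lx^s|_A,\qquad Y_l=b^{-1}\max_s\sum_r|\chi_ly^{sr}|_A,\qquad Z_l=X_l+Y_l .$$

Then $|\chi_lu^{sr}|_A\le2c_{sr}X_l$. Multiply (11) by $\chi_l$ and take Fourier transforms. The resolvents of the two equations are bounded by $T$ and by $1/\alpha\le2T$, respectively. Therefore

$$X_l\le CbT\,(X_{l-1}+X_l+X_{l+1}+Y_l),\qquad Y_l\le CbT\,(Y_{l-1}+Y_l+Y_{l+1})+CX_l .$$

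Substituting the first inequality into the second gives, with an absolute constant $C_2$,

$$Z_l\le C_2bT\max\{Z_{l-1},Z_l,Z_{l+1}\}.\tag{15}$$

A growth bound is also needed. Let $V(t)=\max_s\sup_{0\le u\le t}[x^s(u)]$, and let $C_0$ denote constants that depend on the network and the solution. Variation of constants gives
$$\sum_r[y^{sr}(t)]\le C_0+2bV(t),\qquad V(t)\le V(0)+\int_0^t(C_0+4bV).$$
So the solution and its derivative are $O(\mathrm e^{4bt})$, and (14) gives $Z_l\le C_0\mathrm e^{4l}$ for $l\ge0$. Iterating (15) $l$ times yields $Z_l\le C_0(C_2\mathrm e^8bT)^l$. Hence $[x^s(t)]\to0$ whenever $bT<\mathrm e^{-8}/C_2$.

*Step 4: nonlinear stability.* The variations of the intra-cluster couplings solve $\dot y=-\alpha y$. For two links joining the same ordered pair of clusters, the difference of the variations solves $\dot y=-\alpha y+O(\max_s[x^s])$. Thus every solution of the variational equation normal to $\mathcal S$, over any point of $\mathcal M$, tends to zero.

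The rest is the usual transverse stability argument (cf. Ashwin et al., 1996). By compactness and invariance of $\mathcal M$, the decay is uniform. So for some $t_0$, the time-$t_0$ map at least halves the distance to $\mathcal S$ near $\mathcal M$. As the attractor in $\mathcal S$, the set $\mathcal M$ has arbitrarily small compact neighborhoods in $\mathcal S$ that this map sends into their interiors. A thin tube around one of them is mapped into itself. Its limit set is a compact invariant subset of $\mathcal S$, and hence lies in $\mathcal M$. Thus $\mathcal M$ is asymptotically stable, and $b_*\ge \mathrm e^{-8}/(C_2T)$. ∎

**Remark 2.** The unstable networks of Lemma 3 belong to the setting of Feketa et al. (2020): for a given $\mu$ and a nonzero common frequency, they satisfy (A1)–(A4) once $\gamma$ is large. Equal frequencies are not essential, since a small detuning between the two groups preserves both the locked state and the unstable eigenvalue. The construction does use the freedom in (A2) for one node to send many links.

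The locked state in Lemma 3 is itself unstable within $\mathcal S$. The next result shows that clusters can also break up at a state that attracts within $\mathcal S$. For undirected graphs this happens at the same order of $\mu$ as in Theorem 5.

**Proposition 6.** *Let $\Gamma=\cos$ and $\mu\ge5\tilde\mu/(2T_0)$. For every $\gamma$ there is a network of three copies of $\mathcal H$, with all $c_{sr}=1$, that has a phase-locked solution which is orbitally exponentially stable within $\mathcal S$ and unstable transversally to $\mathcal S$.*

*Proof.* Choose the frequencies so that the cluster phases $(\vartheta,-\vartheta,0)$ with $\cos2\vartheta=3/5$ are locked. Eliminating $y^{sr}$ from (11) gives the eigenvalue problem

$$(\lambda+L)x^s=\varepsilon\sum_{r\ne s}v_{sr}(\lambda)(A_{sr}x^r-x^s),\qquad v_{sr}(\lambda)=\cos2\psi_{sr}+\frac{\lambda}{\alpha+\lambda}\sin^2\psi_{sr}.\tag{16}$$

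The doubled angle is familiar from Bronski et al. (2017). Here $v_{12}(0)=-7/25$ and $v_{13}(0)=v_{23}(0)=3/5$.

Within $\mathcal S$ the vectors $x^s$ are constant, and (16) becomes $\lambda\xi+\varepsilon\Lambda(\lambda)\xi=0$. The matrix $\Lambda(\lambda)$ is the symmetric $3\times3$ Laplacian with weights $v_{sr}(\lambda)$. Modulo rotation, one may take $\xi\perp\mathbf 1$. On this plane $\Lambda(0)$ has eigenvalues $1/25$ and $9/5$. If $\operatorname{Re}\lambda\ge0$ and $\xi\neq0$, then $\operatorname{Re}\xi^*\Lambda(\lambda)\xi\ge\xi^*\Lambda(0)\xi>0$, so $\lambda$ is not an eigenvalue. This proves stability within $\mathcal S$.

Put $a_s=\varepsilon\sum_rv_{sr}(0)$, so that $a_1=a_2=8\varepsilon/25$ and $a_3=6\varepsilon/5$. By the resolvent identity, the real norm of $(a_s+L)^{-1}$ is at least $1/(a_s+1/T_0)\ge1/(a_s+2\varepsilon/5)$. So there are triples $(p_s,q_s,S_s)$, the same for $s=1,2$, whose values $G_s=G(a_s)$ satisfy
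$$\varepsilon G_1=\varepsilon G_2\ge25/18,\qquad\varepsilon G_3\ge5/8.$$

As in Lemma 3, choose the links so that, modulo constants,
$$A_{sr}x=\operatorname{sign}\big(v_{sr}(0)\big)\,(x_{p_r}-x_{q_r})\,\mathbf 1_{S_s}.$$
A negative sign is obtained by exchanging the two sending nodes.

Let $D(\lambda)$ be the determinant of the system (16), taken modulo constants. Sylvester's identity gives $D(0)=\det(I-W)\prod_s\det(a_s+L)$, where $W_{ss}=0$ and $W_{sr}=\varepsilon G_s|v_{sr}(0)|$. The product is positive. Moreover,
$$\det(I-W)=(1+W_{12})(1-W_{12}-2W_{13}W_{31})<0,$$
because $W_{12}+2W_{13}W_{31}\ge\frac7{18}+\frac58>1$. Since $D(\lambda)>0$ for large real $\lambda$, there is a positive root. ∎

## 5. Examples

All examples use the Hebbian rule.

**Example 1 (equal spectra).** Consider the directed star and the directed path on $n$ nodes. They have the same number of links, and for both of them every eigenvalue of $\tilde A_s-D_s^-$ equals $-1$. By Theorem 4,

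$$\mu_*(\text{star},c)=\frac{\tilde\mu}{2c},\qquad\mu_*(\text{path},c)=\frac{\tilde\mu}{c}\big(1-2^{-1/(n-1)}\big)\sim\frac{\tilde\mu\ln2}{cn}.$$

**Example 2 (eigenvalues far to the left).** Let $\mathcal H$ consist of layers $0,\dots,\ell$ of $p$ nodes each, where $\ell\ge1$. Layer $0$ is a complete graph, and every other node receives links from the whole preceding layer. The Laplacian is block triangular, and all eigenvalues of $\tilde A_s-D_s^-$ equal $-p$.

At rate $p$, the walk jumps to a uniform node of the preceding layer, or of layer $0$ if it is already there. After $\ell$ jumps it is uniform on layer $0$. The argument for trees applies with $S$ the complement of layer $0$. It gives $J_0(b)=J(b)=(1-b/p)^{-\ell}-1$, so

$$\mu_*=\frac{\tilde\mu\,p}{c}\big(1-2^{-1/\ell}\big).$$

For $\ell=p^2$ and $p\to\infty$, all eigenvalues tend to $-\infty$ while $\mu_*\to0$. Hence the location of the eigenvalues gives no lower bound on $\mu_0$ that is uniform in the cluster size.

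**Example 3 (undirected clusters).** For the complete graph on $n$ nodes, $\Delta(t)=\mathrm e^{-nt}$ and $\tau=2/n$. So $\mu_*=\tilde\mu n/(2c)$, which is proportional to the gap $g=n$. The hypercube of dimension $D$ has $g=2$ and cutoff at time $\frac14\ln D$ (Diaconis et al., 1990). Its threshold is therefore asymptotic to $4\tilde\mu\ln2/(c\ln D)$. The failure of the spectral prediction thus does not require non-normality.

**Example 4 (five oscillators).** The first example of Feketa et al. (2020) is the complete graph on five nodes, with clusters of sizes three and two, $\gamma=1$ and $\tilde\mu=0.01$. Here $\tau=1$ and $c_{max}=3$. Theorem 2 gives stability for all $\mu<\tilde\mu/3$, whatever the two cluster frequencies are.

For equal frequencies and phase difference $\pi/2$, equation (11) for the smaller cluster gives $\lambda+2=3\varepsilon\alpha/(\alpha+\lambda)$. This has a positive root if $\mu>2\tilde\mu/3$. In particular, for $w_i=1/2$ and $\mu=0.01$, conditions (A1)–(A4) hold, with the left side in (A3) close to $0.78$, and the torus is unstable. So (A1)–(A4) alone do not certify a given value of $\mu$. This does not conflict with the simulation in that paper, which uses distinct frequencies.

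## 6. Conclusion

An explicit bound on the inter-cluster plasticity and a network-independent phase radius of attraction have been obtained for multi-cluster formations in adaptive Kuramoto networks. For the Hebbian rule, the bound cannot be improved for directed rooted trees and distance-regular clusters, and it is asymptotically exact for undirected clusters with cutoff. When $\tilde\mu d\le\gamma^2$, a maximum-norm stability radius gives the optimal threshold for every admissible cluster digraph, up to an absolute constant.

These thresholds are worst cases over frequencies and inter-cluster links, so a particular network may tolerate more. The optimal order for general digraphs with $\tilde\mu d>\gamma^2$ remains open, as does the gain from a prescribed separation of the cluster frequencies.
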